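# Facial reduction along Lasserre's hierarchy: a dichotomy for the singularity degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We fix a polynomial optimization problem and study how many facial reduction steps its sum-of-squares relaxation needs as the order $r$ grows. Let $M$ be the quadratic module of the constraints and let $f\in M$. The singularity degree of the set of certificates of order $r$ for $f$ is eventually constant if $(\rho-\|x\|^2)f\in M$ for some $\rho$, and is at least $r-O(1)$ otherwise. In particular, whenever Schmüdgen's hierarchy on a compact set is exact, its optimal sets have a Hölder error bound with exponent independent of $r$, however degenerate the minimizers are. For the feasible region of the relaxation, if it is nonempty, the same dichotomy is governed by the Archimedean property. For $f\in M$ and with a ball constraint, the singularity degree is $O(r^d)$, where $d$ is the dimension of an ideal attached to the zeros of $f$. For every $d\ge1$, one problem in $d+2$ variables attains this rate and has Hölder exponent at most $r^{-cr^{d-1}}$.

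Key words: Facial Reduction, Singularity Degree, Sums of Squares, Error Bounds.

## 1. Introduction

Our subject is the Polynomial Optimization Problem (POP)

$$f^*=\inf\{f(x)\mid g_1(x)\ge0,\dots,g_m(x)\ge0\}\tag{1}$$

with feasible region $K\subseteq\mathbb R^n$. Let $\Sigma$ be the cone of sums of squares (SOS) and $\mathbb R[x]_k$ the space of polynomials of degree at most $k$. Put $g_0=1$, $\delta_j=\lceil\deg g_j/2\rceil$ and

$$M_r=\Big\{\sum_{j=0}^m\sigma_jg_j\ \Big|\ \sigma_j\in\Sigma\cap\mathbb R[x]_{2(r-\delta_j)}\Big\},\qquad M=\bigcup_rM_r.$$

Lasserre's relaxation [9] of order $r$ is $f_r=\sup\{\eta\mid f-\eta\in M_r\}$. Using Gram matrices in the monomial basis, we write $M_r=\Lambda(\mathcal K_r)$, where $\mathcal K_r$ is a product of $m+1$ positive semidefinite cones and $\Lambda$ is linear. We study two systems:

$$X\in\mathcal K_r,\quad\Lambda(X)\in f+\mathbb R,\tag{F}$$

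$$X\in\mathcal K_r,\quad\Lambda(X)=f.\tag{C}$$

System (F) is the feasible region of the relaxation. The hierarchy is called *exact* if $f-f^*\in M$. In that case we normalize $f^*=0$, and (C) is the optimal set for all large $r$.

For either system, let $\mathcal A_r$ be its affine space, and assume $\mathcal A_r\cap\mathcal K_r\neq\emptyset$. The Facial Reduction Algorithm (FRA) of Borwein and Wolkowicz [4] shrinks $\mathcal K_r$ to the minimal face containing this set. The least possible number of steps is the *singularity degree* $\mathrm{sd}(r)$. Let $\gamma(r)$ be the supremum of the exponents $\gamma$ for which

$$\operatorname{dist}(X,\mathcal A_r\cap\mathcal K_r)=O(\operatorname{dist}(X,\mathcal A_r)^\gamma)$$

on bounded subsets of $\mathcal K_r$, in the Frobenius norm. Sturm [16] proved that

$$\gamma(r)\ge2^{-\mathrm{sd}(r)}.\tag{2}$$

The size of the matrices gives only $\mathrm{sd}(r)=O(r^n)$.

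Waki and Muramatsu [18] showed that one variant of FRA, called FRA-CE, is dual to the conic expansion of Luo, Sturm and Zhang [11]. They applied it to (F) for the problem $\inf\{x\mid x\ge0,\ x^2\ge1\}$ and counted $2r-1$ steps. Floating point solvers return a wrong value for these relaxations [20]. Lasserre and Magron [10] interpreted such behavior through perturbations, and Kočvara [8] reports further solver failures. In [18, 19], Waki and Muramatsu proposed to carry out FRA on SOS problems in a systematic way.

More recently, Hu [6, 7] studied the singularity degree of relaxations of binary programs, and Pataki [14] studied its relation to forward and backward errors. O'Donnell [13] found SOS proofs that need exponentially many bits. In [6, 7, 13] the order is fixed and the number of variables grows. We know of no general result for a fixed POP and growing order.

The first contribution of this paper is a dichotomy for every POP whose system (C) or (F) is feasible at some order (Theorem 3.2). The system behaves in one of two ways.

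- The number $\mathrm{sd}(r)$ is eventually constant, and one finite list of ideals describes the faces of FRA-CE at all large orders.
- We have $\mathrm{sd}(r)\ge r-O(1)$ and $\gamma(r)=O(1/r)$.

For (C), the first case occurs exactly when $(\rho-\|x\|^2)f\in M$ for some $\rho$. For (F), it occurs exactly when $M$ is *Archimedean*, i.e., contains some $\rho-\|x\|^2$. Thus the growth observed in [18] occurs for every non-Archimedean POP with a feasible relaxation. It never occurs for an exact Schmüdgen hierarchy on a compact set. The latter statement needs no optimality conditions such as those of Nie [12], and the set of minimizers may have any dimension.

The second contribution is the worst rate of growth for exact hierarchies with a ball constraint. It is $\Theta(r^d)$, where $d$ is the dimension of an ideal attached to the minimizers (Proposition 4.1 and Theorem 4.4). For $d\ge2$, our examples have nearly optimal points whose residual is doubly exponentially small in $r$ and whose distance to the optimal set stays above a constant. Without a ball constraint, a perturbation of this size can change the optimal value by a constant (Theorem 4.5).

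Section 2 proves that FRA-CE terminates on graded modules. Section 3 derives the dichotomy, and Section 4 treats the rate of growth. Section 5 lists what remains open.

We use three known facts. Here $\|u\|_1$ is the sum of the absolute values of the coefficients of $u$.

**(a)** If $\deg u\le2k$ and $\|u\|_1\le1$, then

$$1\pm u\in(\Sigma\cap\mathbb R[x]_{2k})+(1-\|x\|^2)(\Sigma\cap\mathbb R[x]_{2k-2}),$$

with Gram matrices bounded independently of $u$. Indeed, $1-x^{2\alpha}$ has this form for $|\alpha|\le k$ by telescoping, and

$$2(1\pm x^{\alpha+\alpha'})=(x^\alpha\pm x^{\alpha'})^2+(1-x^{2\alpha})+(1-x^{2\alpha'}).$$

The general case follows by taking convex combinations.

**(b)** ([18, Lemma 4.6]) If the Hankel matrix $(s_{i+j})_{0\le i,j\le k}$ is positive semidefinite and $s_0=0$, then $s_i=0$ for all $i\le2k-1$.

**(c)** (Schmüdgen [15]) If $K$ is compact and $M$ is closed under multiplication, then $M$ is Archimedean. Consequently, any $M$ that contains a polynomial $h$ with $\{h\ge0\}$ compact is Archimedean.

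## 2. Facial reduction algorithms for graded modules

We first describe one step of FRA-CE without coordinates. Let $\beta:V\times V\to W$ be a symmetric bilinear map between finite-dimensional real spaces, and put $q(v)=\beta(v,v)$. For a subspace $E\subseteq V$, let $C(E)$ be the convex cone of finite sums of values of $q$ on $E$. A linear functional $\ell$ on $W$ is *reducing for* $E$ if $\ell\ge0$ on $C(E)$. We define

$$\begin{aligned}\Phi(E)&=\{v\in E\mid\ell(q(v))=0\text{ for every }\ell\text{ reducing for }E\}\\&=\{v\in E\mid-q(v)\in\operatorname{cl}C(E)\},\\V^{\min}&=\{v\in V\mid-q(v)\in C(V)\}.\end{aligned}$$

The two descriptions of $\Phi(E)$ agree by the bipolar theorem.

**Lemma 2.1.** *The following hold.*

(i) *$\Phi(E)$ and $V^{\min}$ are subspaces, and $\Phi$ preserves inclusions.*

(ii) *$C(V^{\min})=C(V)\cap-C(V)$.*

(iii) *If $E\supseteq V^{\min}$, then $\Phi(E)\supseteq V^{\min}$, and $\Phi(E)=E$ only if $E=V^{\min}$.*

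*Proof :* The set $\Phi(E)$ is an intersection of kernels of positive semidefinite forms, and monotonicity is clear from its second description. The identity $q(v+v')+q(v-v')=2q(v)+2q(v')$ shows that $V^{\min}$ is a subspace.

In a relation $\sum_iq(v_i)=0$, every $v_i$ lies in $V^{\min}$. This gives (ii) and the first part of (iii). If $\Phi(E)=E$, then $\operatorname{cl}C(E)$ is a subspace. A convex set has the same relative interior as its closure, so $C(E)$ is a subspace. Hence $E\subseteq V^{\min}$. □

Now let $S=\mathbb R[x_0,\dots,x_n]$ have the usual grading. Let $V=\bigoplus V_r$ and $W=\bigoplus W_r$ be finitely generated graded $S$-modules. Let $\beta$ be symmetric and $S$-bilinear, with $\beta(V_r,V_{r'})\subseteq W_{r+r'}$.

We apply the definitions above to each map $q:V_r\to W_{2r}$. For a graded submodule $U\subseteq V$, put $\Phi(U)=\bigoplus\Phi(U_r)$, and put $V^{\min}=\bigoplus V_r^{\min}$. Both are graded submodules, because $q(x_iv)=x_i^2q(v)$. We can therefore reduce all degrees at once.

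**Algorithm 2.2.** *FRA-CE for graded modules*

Step 1: Set $i=0$ and $U^0=V$.

Step 2: If $\Phi(U^i)=U^i$, then stop.

Step 3: Set $U^{i+1}=\Phi(U^i)$, increase $i$ by one, and return to Step 2.

The chain $U^0\supseteq U^1\supseteq\cdots$ is descending, so the Noetherian property alone does not make it stop. The next lemma shows that the algorithm makes progress at every relevant prime where it has not finished.

**Lemma 2.3.** *Let $U\supseteq V^{\min}$ be a graded submodule of $V$. Let $\mathfrak p$ be a prime ideal of $S$ with $x_j\notin\mathfrak p$ for some $j$. If $\Phi(U)_{\mathfrak p}=U_{\mathfrak p}$, then $U_{\mathfrak p}=(V^{\min})_{\mathfrak p}$.*

*Proof :* We take a curve of approximate solutions and replace its small parameter by a rational function. This will give an exact solution over $S_{\mathfrak p}$.

Since $x_j$ is a unit of $S_{\mathfrak p}$, we can generate $U_{\mathfrak p}$ by elements $v_1,\dots,v_s\in\Phi(U_r)$ of one degree $r$. Put $u=\sum_iq(v_i)$, so that $-u\in\operatorname{cl}C(U_r)$. Every element of $C(U_r)$ is a sum of $\dim U_r$ values of $q$. Hence there are finitely many semialgebraic functions $w_a:(0,1)\to U_r$ with

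$$\Big\|u+\sum_aq(w_a(\epsilon))\Big\|\le\epsilon.$$

Near $0$ they are Puiseux series [3]. Replace $\epsilon$ by a power of $\epsilon$ and truncate the series at a high order. The $w_a$ become Laurent polynomials, and $u+\sum_aq(w_a(\epsilon))$ contains only positive powers of $\epsilon$. Its coefficients lie in the span of $\beta(U_r,U_r)$. Thus

$$u+\sum_aq(w_a(\epsilon))=\sum_{k=1}^{k_0}\epsilon^k\sum_{i,i'=1}^sy_{ii'k}\,\beta(v_i,v_{i'})\tag{3}$$

for some $y_{ii'k}\in S_{\mathfrak p}$. This is an identity of Laurent polynomials over $W_{\mathfrak p}$, so we may substitute any unit of $S_{\mathfrak p}$ for $\epsilon$.

Put $\sigma=\lambda+\sum y_{ii'k}^2$. Since $S_{\mathfrak p}$ is local, we can choose $\lambda\in\{1,2\}$ so that $\sigma$ is a unit. Call $h\in S_{\mathfrak p}$ *bounded* if $1+h$ and $1-h$ are sums of squares. The elements $1/\sigma$ and $y_{ii'k}/\sigma$ are bounded, because $\sigma\pm1$, $\sigma\pm y_{ii'k}$ and $1/\sigma=\sigma/\sigma^2$ are sums of squares. Products of bounded elements are bounded, because

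$$2(1\pm hh')=(1+h)(1\pm h')+(1-h)(1\mp h').$$

Hence $h_{ii'k}=y_{ii'k}/\sigma^k$ is bounded. For bounded $h$, the element

$$q(v)+q(v')-2h\beta(v,v')=\tfrac{1+h}2\,q(v-v')+\tfrac{1-h}2\,q(v+v')$$

is a sum of values of $q$ on $V_{\mathfrak p}$. Summing over all pairs $(v_i,v_{i'})$, we see that $su-\sum_{i,i'}h_{ii'k}\beta(v_i,v_{i'})$ is such a sum for each $k$.

Choose a real $\tau>0$ with $s\sum_k\tau^k\le1/2$, and substitute $\epsilon=\tau/\sigma$ in (3). Let $z$ be the resulting right-hand side. By the previous paragraph, $u/2-z$ is a sum of values of $q$. Therefore

$$u/2+\sum_aq(w_a(\tau/\sigma))+(u/2-z)=0$$

is a vanishing sum of values of $q$ in which every $v_i/\sqrt2$ occurs. Clearing denominators, we obtain a relation $\sum_bq(v'_b)=0$ in $W$. The vectors $v'_b\in V$ include $tv_1,\dots,tv_s$ for some $t\notin\mathfrak p$.

It remains to make this relation homogeneous. Let $v'_{b,k}$, $k\le D$, be the homogeneous components of $v'_b$. Each homogeneous component of $\sum_bq(v'_b)$ is zero, so

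$$\sum_bq\Big(\sum_k(\xi x_j)^{D-k}v'_{b,k}\Big)=0\qquad\text{for all }\xi\in\mathbb R.$$

Each inner sum therefore lies in $V_D^{\min}$. Varying $\xi$, we get $x_j^{D-k}v'_{b,k}\in V^{\min}$ for all $b$ and $k$. Hence every $v'_b$, and so every $v_i$, lies in $(V^{\min})_{\mathfrak p}$. □

**Theorem 2.4.** *Algorithm 2.2 stops after finitely many iterations, at $V^{\min}$. Moreover, the least $i$ with $\Phi^i(V_r)=V_r^{\min}$ is the same for all large $r$.*

*Proof :* The supports of the modules $U^i/V^{\min}$ form a descending chain of closed subsets of $\operatorname{Spec}S$. They are thus equal to a fixed set $Z$ for all $i\ge i_0$.

Suppose that $Z$ contains a prime other than $\mathfrak m=(x_0,\dots,x_n)$. Then $Z$ has a minimal element $\mathfrak p\ne\mathfrak m$. For $i\ge i_0$, the module $(U^i/V^{\min})_{\mathfrak p}$ has finite positive length. By Lemma 2.3, this length decreases strictly at every iteration, which is impossible.

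Hence $Z\subseteq\{\mathfrak m\}$, and $U^{i_0}/V^{\min}$ has finite dimension over $\mathbb R$. By Lemma 2.1 (iii), each further iteration lowers this dimension until it is zero.

For the last assertion, note that the components of a finitely generated graded $S$-module are either zero in all large degrees or nonzero in all large degrees. We apply this to the finitely many modules $U^i/V^{\min}$. □

## 3. Relationship between the singularity degree and the order

We return to POP (1). Put $\mathcal H=\mathbb Rf$ for (C) and $\mathcal H=\mathbb Rf+\mathbb R$ for (F). Let

$$V_r=\bigoplus_{j=0}^m\mathbb R[x]_{r-\delta_j},\qquad q(v)=\sum_{j=0}^mg_jv_j^2.$$

We define $\Phi$ and $V_r^{\min}$ by taking the values of $q$ modulo $\mathcal H$. Thus reducing functionals vanish on $\mathcal H$. The symbol $[g_j;p]$ denotes the vector with $p$ in the block of $g_j$ and zeros elsewhere. Faces of $\mathcal K_r$ correspond to subspaces $E=\bigoplus E_j$ of $V_r$: the face of $E$ consists of the $X$ whose $j$th block has range in $E_j$ for all $j$.

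**Lemma 3.1.** *Assume that the system is feasible at order $r$. The faces generated by FRA-CE correspond to the subspaces $\Phi^i(V_r)$, and the minimal face corresponds to $V_r^{\min}$. Moreover, $\mathrm{sd}(r)$ is the least $i$ with $\Phi^i(V_r)=V_r^{\min}$.*

*Proof :* A step of FRA intersects the current face with $w^\perp$, where $w$ lies in the dual cone of the face and is orthogonal to $\mathcal A_r$. The span of $\mathcal A_r$ is $\Lambda^{-1}(\mathcal H)$. Hence these $w$ are exactly the $\Lambda^*\ell$ with $\ell$ reducing for the current subspace $E$.

FRA-CE chooses $w$ in the relative interior of this set, and so passes from $E$ to $\Phi(E)$. It ends at the minimal face [18, Theorems 3.2 and 3.4], which corresponds to $V_r^{\min}$ by Lemma 2.1 (iii). Any other choice of $w$ gives a subspace containing $\Phi(E)$. Since $\Phi$ is monotone, no run of FRA is shorter. □

Let $\mathcal L_r$ be the largest subspace contained in $M_r+\mathcal H$. By Lemma 2.1 (ii),

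$$\mathcal L_r=C(V_r^{\min})+\mathcal H.\tag{4}$$

In particular, a functional that is reducing for some $E\supseteq V_r^{\min}$ vanishes on $\mathcal L_r$.

**Theorem 3.2.** *Consider (C) or (F), and assume that it is feasible at some order. Put $h=f$ for (C) and $h=1$ for (F).*

(i) *Suppose that $(\rho-\|x\|^2)h\in M$ for some $\rho>0$. Then there is an integer $k$ such that $\mathrm{sd}(r)=k$ and $\gamma(r)\ge2^{-k}$ for all large $r$. Moreover, there are homogeneous ideals $I_j^i\subseteq S$, for $0\le i\le k$ and $0\le j\le m$, such that for all large $r$ the $i$th face of FRA-CE corresponds to $\bigoplus_j(I_j^i)_{r-\delta_j}$ with $x_0=1$.*

(ii) *Otherwise, there is an integer $r_0$ such that $\mathrm{sd}(r)\ge r-r_0$ and $\gamma(r)\le1/(r-r_0)$ for all $r>r_0$.*

*Proof :* We prove (i). Choose $r_1$ with $h\in M_{r_1}$ and $(\rho-\|x\|^2)h\in M_{r_1}$. Put $\mathcal H_r=h\,\mathbb R[x]_{2(r-r_1)}$.

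Let $u\in\mathbb R[x]_{2(r-r_1)}$. By (a), after scaling, $N\pm u=\sigma+\sigma'(\rho-\|x\|^2)$ for large $N$, where $\sigma$ and $\sigma'$ are SOS of degree at most $2(r-r_1)$. Hence $(N\pm u)h\in M_r$. Since $h\in\mathcal H$, we obtain

$$\mathcal H\subseteq\mathcal H_r\subseteq\mathcal L_r\qquad\text{for all large }r.$$

By (4), we have $C(E)+\mathcal H=C(E)+\mathcal H_r$ for every $E\supseteq V_r^{\min}$. Replacing $\mathcal H$ by $\mathcal H_r$ therefore changes neither $V_r^{\min}$ nor the sequence $\Phi^i(V_r)$.

After this replacement, all orders belong to one graded problem. Let $\tilde g_j$ and $\tilde h$ be the homogenizations of $g_j$ and $h$ in degrees $2\delta_j$ and $2r_1$. Take

$$V=\bigoplus_jS(-\delta_j),\qquad W=S/(\tilde h),\qquad q(v)=\sum_j\tilde g_jv_j^2.$$

Setting $x_0=1$ identifies the degree $r$ part of $V$ with $V_r$, and $W_{2r}$ with $\mathbb R[x]_{2r}/\mathcal H_r$. By Theorem 2.4 and Lemma 3.1, $\mathrm{sd}(r)$ is eventually constant. Since $\Phi$ preserves the decomposition into blocks, each $U^i$ is a direct sum of shifted homogeneous ideals $I_j^i$. The bound on $\gamma(r)$ is (2).

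We prove (ii). We first show that the increasing union $V_\infty=\bigcup_rV_r^{\min}$ is not an $\mathbb R[x]$-module. Suppose that it is.

For (C), write $f=\sum_aq(v_a)$. Each $v_a$ lies in $V_\infty$, hence so does each $x_iv_a$. This gives $-\|x\|^2f\in M+\mathbb Rf$. As $f\in M$, we get $(\rho-\|x\|^2)f\in M$ for large $\rho$.

For (F), we have $[g_0;1]\in V_\infty$, so $-\|x\|^{2k}\in M+\mathbb Rf+\mathbb R$ for every $k$. Taking $2k>\deg f$, we find an element of $M$ whose set of nonnegativity is compact. Then $M$ is Archimedean by (c). In both cases the hypothesis of (i) holds, a contradiction.

Hence there are a feasible order $r_0$, a vector $[g_j;p]\in V_{r_0}^{\min}$ and a variable $x_i$ such that $[g_j;x_ip]\notin V_\infty$. Put $k=r-r_0$.

Suppose that $E\supseteq V_r^{\min}$ contains $[g_j;x_i^tp]$ for $0\le t\le k'$, and let $\ell$ be reducing for $E$. Applying (b) to $s_t=\ell(g_jp^2x_i^t)$, we see that $\Phi(E)$ contains these vectors for $t\le k'-1$. Starting from $E=V_r$ and $k'=k$, we get $[g_j;x_ip]\in\Phi^{k-1}(V_r)$. Thus $\mathrm{sd}(r)\ge k$.

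Finally, identify polynomials with their coefficient vectors. After scaling $p$, some feasible $X$ has $X_j\succeq pp^T$. The univariate polynomial $\psi(t)=1-t^2+t^{2k}$ is nonnegative, so we can fix an SOS representation of it. For $0<\theta\le1$, replace $pp^T$ in $X_j$ by the resulting Gram matrix of

$$\theta x_i^2p^2+\psi(\sqrt\theta\,x_i)\,p^2=p^2+\theta^kx_i^{2k}p^2.$$

We obtain a bounded family in $\mathcal K_r$ whose distance to $\mathcal A_r$ is $O(\theta^k)$. Its $j$th block dominates $\theta(x_ip)(x_ip)^T$, so its distance to the minimal face is at least a constant times $\theta$. Hence $\gamma(r)\le1/k$. □

In the language of Burgdorf, Scheiderer and Schweighofer [5], the condition in (i) says that $h$ is an order unit of the ideal it generates. It holds automatically in the following cases.

**Corollary 3.3.** *Assume one of the following.*

(i) *$K$ is compact and $M$ is closed under multiplication.*

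(ii) *The list $g_0,\dots,g_m$ has been enlarged by the products $(\rho-\|x\|^2)g_j$, $0\le j\le m$, for some $\rho>0$.*

*Then, for every $f\in M$, the singularity degree of (C) is eventually constant and $\gamma(r)$ is bounded away from zero.*

*Proof :* In both cases $(\rho-\|x\|^2)M\subseteq M$ for some $\rho>0$. For (i) we use (c). □

Case (i) includes Schmüdgen's hierarchy, which uses all products of the constraints. It also includes Lasserre's hierarchy on a ball or on a compact real variety, with each equation written as two inequalities. The products in (ii) cannot be omitted, even for convex problems.

**Example 3.4.** Minimize $x_1$ subject to $x_1\ge0$ and $1-x_1^2-x_2^2\ge0$. The first relaxation is exact. Suppose that

$$(\rho-\|x\|^2)x_1=\sigma_0+\sigma_1x_1+\sigma_2(1-\|x\|^2),\qquad\sigma_j\in\Sigma.$$

Then $\sigma_0$ and $\sigma_2$ vanish on a segment of the line $x_1=0$, so they are divisible by $x_1^2$. It follows that $\rho-x_2^2=\sigma_1(0,x_2)$, which is impossible. Thus (C) has $\mathrm{sd}(r)\ge r-O(1)$. After adding the redundant constraint $x_1(1-\|x\|^2)\ge0$, the singularity degree is eventually constant.

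In case (i) of Theorem 3.2, the dual problem also behaves uniformly. Here the chain is ascending, and the proof is short.

**Proposition 3.5.** *Assume that $f$ and $(\rho-\|x\|^2)f$ lie in $M$ for some $\rho>0$, and that $f$ has a zero in $K$. Then the singularity degree of the dual optimal set*

$$\{\Lambda^*\ell\in\mathcal K_r\mid\ell(1)=1,\ \ell(f)=0\}$$

*is bounded in $r$.*

*Proof :* Describe a face of $\mathcal K_r$ by its common kernel $E\subseteq V_r$. The orthogonal complement of the affine space of this system is $\Lambda^{-1}(\mathbb Rf)$. Hence FRA-CE starts with $E=0$ and replaces $E$ by

$$\{v\in V_r\mid-q(v)\in M_r+\mathbb Rf+\operatorname{span}\beta(E,V_r)\}.$$

For large $r$, we have $M_r+\mathbb Rf=M_r+\mathcal H_r$. In the graded problem above, this operation takes each graded submodule of $V$ to a graded submodule containing it. The resulting chain stops because $V$ is Noetherian. □

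## 4. Applications of FRA-CE

We now determine how large $\mathrm{sd}(r)$ can be in case (ii) of Theorem 3.2, for exact hierarchies with a ball constraint.

### 4.1. FRA with a ball constraint

Assume that $1-\|x\|^2$ is one of the $g_j$ and that $f\in M$. Put

$$J=\{p\in\mathbb R[x]\mid Nf-p^2\in M\text{ for some }N>0\}.$$

This is a subspace by the parallelogram identity, and it is an ideal because $p^2-x_i^2p^2\in M$. Its elements vanish at the zeros of $f$ in $K$. Let $d$ be the Krull dimension of $\mathbb R[x]/J$, with $d=0$ if $J=\mathbb R[x]$. Baldi and Mourrain [1] use the vanishing of a dimension of this kind to characterize flat truncation.

For large $N$ we have $N(Nf-f^2)=f(N-f)^2+f^2(N-f)\in M$. Thus $f\in J$, and $d\le n-1$ if $f\ne0$.

**Proposition 4.1.** *Under these assumptions, (C) satisfies $\mathrm{sd}(r)=O(r^d)$.*

*Proof :* Let $p_1,\dots,p_s$ be a Gröbner basis of $J$ for a degree order. For large $r$, all $-p_i^2$ lie in $M_r+\mathbb Rf$.

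Suppose that $\deg(x^\alpha p_i)\le r-\delta_j$. Applying (a) to a multiple of $g_jx^{2\alpha}$ gives $Np_i^2-g_j(x^\alpha p_i)^2\in M_r$ for large $N$. Hence $V_r^{\min}$ contains $J\cap\mathbb R[x]_{r-\delta_j}$ in its $j$th block. Its codimension in $V_r$ is therefore $O(r^d)$, and each step of FRA-CE lowers the dimension. □

### 4.2. A system of polynomial inequalities

Fix $d\ge1$ and put $k=d-1$. For the rest of this section, $x=(x_1,\dots,x_k)$ and $y=(x,z)\in\mathbb R^d$.

We construct a fixed system whose unknowns are polynomials. Their coefficients will form a long chain, similar to the repeated squaring example of Sturm [16]. Each unknown may be restricted to a prescribed subset of the variables. Such restrictions allow linear equations to express substitutions, a device known from counterexamples to Artin approximation [2].

Define a linear operator $T$ on $\mathbb R[x]$ by $T1=0$ and

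$$Tx^\alpha=x_1^{\alpha_1}\cdots x_{i-1}^{\alpha_{i-1}}(x_i\cdots x_k)^{\alpha_i-1},$$

where $i$ is the last index with $\alpha_i>0$. It lowers every monomial in the lexicographic order. For $a\in\mathbb R[x]$, put

$$A=a(x_1^2,\dots,x_k^2),\qquad B=(Ta)(x_1^2,\dots,x_k^2).\tag{5}$$

We express (5) by linear equations. Let $u\in\mathbb R[x]$, and let $\mu\in\mathbb R[x]$ be a monomial or zero. Introduce an unknown $\tilde u$ not involving $x_i$, an unknown $u'$ not involving $z$, and unrestricted unknowns $v,v'$. The equations

$$u-\tilde u=(x_i-z)v,\qquad\tilde u-u'=(z-\mu)v'$$

have a unique solution, and in it $u'=u|_{x_i=\mu}$.

Repeating this construction gives $a_i=a(x_1,\dots,x_i,0,\dots,0)$ for $0\le i\le k$. The equations $x_i\Delta_i=a_i-a_{i-1}$ define $\Delta_1,\dots,\Delta_k$, and

$$Ta=\sum_{i=1}^k\Delta_i|_{x_i=x_i\cdots x_k}.$$

Further substitutions give $A$ and $B$. All these auxiliary unknowns are linear functions of $a$. For $a=x^\alpha$, each is zero, a monomial, or a divided difference of a monomial. Its degree and its norm $\|\cdot\|_1$ are then at most $C_0(1+|\alpha|)$, where $C_0$ depends only on $d$.

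We add two unknowns $b\in\mathbb R[x]$ and $s\in\mathbb R[y]$ and consider

$$\begin{aligned}Q_1&:=1+2za+z^2b\in\Sigma,&Q_2&:=A+s-z^2b\in\Sigma,\\Q_3&:=s\in\Sigma,&Q_4&:=B-s\in\Sigma+(1-z^2)\Sigma,\\Q_l&=0\quad(5\le l\le L).\end{aligned}\tag{6}$$

Here $Q_5,\dots,Q_L$ are the auxiliary equations. List all unknowns as $u_1,\dots,u_I$, and let $Y_i$ be the set of variables allowed in $u_i$. Then $Q_1=1+\sum_ih_{1i}u_i$ and $Q_l=\sum_ih_{li}u_i$ for $l\ge2$, with fixed $h_{li}\in\mathbb Z[y]$.

**Lemma 4.2.** *The only solution of (6) with all $u_i\in\mathbb R[Y_i]$ is $u_1=\dots=u_I=0$.*

*Proof :* From $Q_1\ge0$ we get $b\ge a^2$. From $Q_3$ and $Q_4$ we get $0\le s\le B$ for $|z|\le1$.

Suppose that $a\ne0$, with lexicographic leading term $\lambda x^\alpha$. Let $x$ tend to infinity along a monomial curve on which the finitely many monomials involved are ordered lexicographically. All exponents of $B$ precede $2\alpha$, so $s/x^{2\alpha}\to0$ for $|z|\le1$. By interpolation in $z$, this holds for every $z$.

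Now $Q_2\ge0$ gives $z^2a^2\le A+s$. Dividing by $x^{2\alpha}$ and passing to the limit, we get $z^2\lambda^2\le\lambda$ for all $z$. This is impossible.

Thus $a=0$, and all auxiliary unknowns vanish. Then $s=0$, and $b=0$ follows from $b\ge0$ and $-z^2b\ge0$. □

We next combine the system into one equation. Let $e_1,\dots,e_L,t_1,\dots,t_I$ be linearly independent polynomials in new variables. Put

$$\varphi_i=\sum_lh_{li}e_l,\qquad\omega_i=1-\sum_{y_j\in Y_i}y_j^2,\qquad f_0=e_1+\sum_it_i.$$

Our constraint polynomials are

$$e_1,\ e_2,\ e_3,\ e_4,\quad e':=(1-z^2)e_4,\quad t_i\pm\varphi_i,\quad\omega_i(t_i\pm\varphi_i)\quad(1\le i\le I).\tag{7}$$

For arbitrary $u_1,\dots,u_I$ we have the identities

$$f_0=\sum_i(t_i-u_i\varphi_i)+\sum_lQ_le_l,\tag{8}$$

$$t_i-u_i\varphi_i=\tfrac{1-u_i}2(t_i+\varphi_i)+\tfrac{1+u_i}2(t_i-\varphi_i).\tag{9}$$

**Lemma 4.3.** *Suppose that $f_0$ is a combination of the polynomials (7) with SOS multipliers in $\mathbb R[y]$. Let $p_i^\pm\in\Sigma+\omega_i\Sigma$ be the total multiplier of $t_i\pm\varphi_i$. Then $p_i^+=p_i^-$ for all $i$, and the multiplier of $e_2$ is zero.*

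*Proof :* The coefficient of $t_i$ gives $p_i^++p_i^-=1$. Hence $u_i=p_i^--p_i^+$ is bounded on the cylinder $\{\omega_i\ge0\}$, and so $u_i\in\mathbb R[Y_i]$. By (8) and (9), comparing the coefficients of the $e_l$ shows that $(u_i)$ solves (6) and that the multiplier of $e_2$ is $Q_2$. Lemma 4.2 completes the proof. □

### 4.3. An example with the largest growth

**Theorem 4.4.** *For every $d\ge1$, there is a POP in $d+2$ variables with integer coefficients and a ball constraint such that $K$ has nonempty interior, $f^*=0$ and $f\in M$. Its minimizers form a $d$-dimensional ball, and the dimension in Section 4.1 equals $d$. For some $c>0$ and all large $r$, its system (C) has the following properties.*

(i) *$\mathrm{sd}(r)\ge cr^d$. Hence $\mathrm{sd}(r)=\Theta(r^d)$.*

(ii) *$\gamma(r)\le r^{-cr^{d-1}}$.*

(iii) *Some $X\in\mathcal K_r$ satisfies $\operatorname{dist}(X,\mathcal A_r)\le2^{-r^{cr^{d-1}}}$ and $\operatorname{dist}(X,\mathcal A_r\cap\mathcal K_r)\ge c$.*

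*Proof :* Let $w=(w_1,w_2)$, and fix an odd $D\ge L+I$. Take distinct monomials of degree $D$ in $w$ as the $e_l$ and $t_i$, and multiply each $t_i$ by a large integer. The constraints are (7) and $1-\|y\|^2-\|w\|^2$. The objective is

$$f=f_0+\|w\|^{D+1}.$$

All constraints are positive at $y=0$, $w=(\epsilon,\epsilon)$ for small $\epsilon>0$. Since $f_0\in M$, we have $f\in M$, and the minimizers form the ball $\{w=0,\ \|y\|\le1\}$. Moreover, $(w_1,w_2)^{(D+1)/2}\subseteq J\subseteq(w_1,w_2)$, so the dimension is $d$.

We expand a certificate for $f$ along the minimizers, as Vargas [17] does for the Motzkin–Straus problem. Let $\sigma_0$ and $\sigma'$ be the multipliers of $1$ and of the ball constraint. If they are not both zero, the part of $\sigma_0+\sigma'(1-\|y\|^2-\|w\|^2)$ of lowest degree in $w$ has even degree, since no cancellation is possible for $\|y\|<1$. All other terms have degree at least $D$ in $w$, so this even degree exceeds $D$.

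The part of degree $D$ of the certificate is therefore a representation as in Lemma 4.3. Consequently,

$$\text{in every certificate for }f\text{, the multiplier of }e_2\text{ vanishes at }w=0.\tag{10}$$

Put $\nu=\lfloor r/C_1\rfloor$. List the monomials $x^\alpha$ with $\nu\ge\alpha_1\ge\dots\ge\alpha_k\ge0$ in increasing lexicographic order as $\mu_0=1,\mu_1,\dots,\mu_N$, and put $\mu_{-1}=0$. Then

$$N+1=\binom{\nu+k}k,\qquad T\mu_i=\mu_{i-1},\qquad\deg\mu_i\le k\min(i,\nu).$$

All polynomials used below have degree $O(\nu)$. We choose the constant $C_1$ so large that they and their SOS representations fit in order $r$. We take $r$ so large that $\nu\ge2$.

We prove (i). Write $\equiv$ for congruence modulo $\mathcal L_r$. If $u\in\mathbb R[Y_i]$ has degree $O(\nu)$ and $\|u\|_1\le1$, then $t_i\pm u\varphi_i\in M_r$ by (9) and (a). These two polynomials add up to $2t_i$, and $f=e_1+\sum_it_i+\|w\|^{D+1}$. Hence $e_1\equiv0$ and $u\varphi_i\equiv0$, and the norm condition can be dropped by scaling.

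Thus $\sum_lQ_le_l=e_1+\sum_iu_i\varphi_i\equiv0$ for all such values of the unknowns. We take $(a,b,s)$ equal to $(\mu_i,0,0)$, $(0,\mu_i^2,0)$ and $(0,0,z^{2\nu}\mu_i^2)$, and solve the auxiliary equations. This gives

$$2z\mu_ie_1+\mu_i^2e_2+\mu_{i-1}^2e_4\equiv0,\tag{11}$$

$$z^2\mu_i^2e_1\equiv z^2\mu_i^2e_2,\tag{12}$$

$$\mu_i^2e_4\equiv z^{2\nu}\mu_i^2(e_2+e_3)+\sum_{t<\nu}z^{2t}\mu_i^2e'.\tag{13}$$

For $0\le i\le N$ and $1\le p\le\nu$, define subsets of $V_r$ by

$$\begin{aligned}G(i,p)&=\{[e_1;z\mu_i]\}\cup\{[e_2;z^t\mu_i]\mid0\le t\le p\},\\R(i)&=G(i,\nu)\cup\{[e_3;z^\nu\mu_i],\,[e_4;\mu_i]\}\cup\{[e';z^t\mu_i]\mid0\le t<\nu\},\\Z(i,p)&=R(0)\cup\dots\cup R(i-1)\cup G(i,p).\end{aligned}$$

Let $E$ contain $V_r^{\min}$ and $Z(i,p)$, and let $\ell$ be reducing for $E$. By (4), $\ell$ vanishes on $\mathcal L_r$.

Fix $j\le i$. Both $[e_1;1]$ and $[e_1;z\mu_j]$ lie in $E$, and $\ell(e_1)=0$. Hence $\ell(z\mu_je_1)=0$. The other two terms of (11) are nonnegative under $\ell$, so

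$$\ell(\mu_j^2e_2)=\ell(\mu_{j-1}^2e_4)=0\qquad(j\le i).$$

For $j<i$, fact (b), then (13), and then (12) show that $\ell\circ q$ vanishes on all of $R(j)$. If $p\ge2$, fact (b) and (12) show that it also vanishes on $G(i,p-1)$. Therefore $\Phi(E)$ contains $Z(i,p-1)$ if $p\ge2$, and it contains $Z(i-1,\nu)$ if $p=1$ and $i\ge1$.

Starting from $Z(N,\nu)\subseteq V_r$, we find that $Z(0,1)$ is still present after $(N+1)\nu-1$ steps. This set contains $[e_2;1]$, which is not in $V_r^{\min}$ by (10). Hence

$$\mathrm{sd}(r)\ge(N+1)\nu\ge cr^d.$$

We prove (ii) and (iii). Put $\kappa=1+\nu/2$. For $0<\theta\le1/2$, put $\theta_i=\theta^{\kappa^i}$ and

$$a=\sum_{i=0}^N\theta_i^2\mu_i,\qquad b=\sum_{i=0}^N\theta_i^3\mu_i^2,\qquad s=z^{2\nu}B.$$

Solve the auxiliary equations, so that $B=\sum_{i<N}\theta_{i+1}^2\mu_i^2$. We have $\theta_i\le\theta^{2^i}$ and $\deg\mu_i\le ki$. Hence there is a constant $\bar\theta\in(0,1/2]$, independent of $r$, such that all unknowns satisfy $\|u_i\|_1\le1$ when $\theta\le\bar\theta$.

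The conditions on $Q_3=z^{2\nu}B$ and $Q_4=(1-z^{2\nu})B$ in (6) hold. With $\varepsilon=\theta_{N+1}^2$, we also have

$$Q_1=\Big(1-\sum_{i=0}^N\theta_i\Big)+\sum_{i=0}^N\theta_i(1+\theta_iz\mu_i)^2\in\Sigma,$$

$$Q_2+\varepsilon z^{2\nu}\mu_N^2=\sum_{i=0}^N\theta_i^2\mu_i^2\,\big(1-\theta_iz^2+(\theta_iz^2)^\nu\big)\in\Sigma.$$

By (8), (9) and (a), we obtain $X(\theta)\in\mathcal K_r$ with

$$\Lambda(X(\theta))=f+\varepsilon z^{2\nu}\mu_N^2e_2.\tag{14}$$

For fixed $r$, this family is bounded. The error in (14) is a single monomial, which can be absorbed in the block of $g_0$. Hence

$$\operatorname{dist}(X(\theta),\mathcal A_r)\le\varepsilon=(\theta^2)^{\kappa^{N+1}}.$$

The multiplier of $e_2$ has constant term $\theta^2$, which is an entry of its Gram matrix. By (10), $\operatorname{dist}(X(\theta),\mathcal A_r\cap\mathcal K_r)\ge\theta^2$.

Finally, $\kappa^{N+1}\ge r^{cr^{d-1}}$ for a suitable $c>0$ and large $r$. Letting $\theta\to0$ gives (ii), and taking $\theta=\bar\theta$ gives (iii). □

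By Corollary 3.3, adding the products of the ball constraint with the other constraints makes the singularity degree of this POP eventually constant. This modification changes neither $K$ nor $f$.

### 4.4. An example with an unbounded feasible region

Without a ball constraint, the same construction affects the optimal value. This is the phenomenon of [18, Section 4.3] and [20], here caused by a doubly exponentially small perturbation when $d\ge2$.

**Theorem 4.5.** *For every $d\ge1$, there are a POP with integer coefficients, whose number of variables depends on $d$, and a constant $c>0$ such that the following hold for all large $r$.*

(i) *$f_r=0$, and (F) satisfies $\mathrm{sd}(r)\ge cr^d$.*

(ii) *Adding to $f$ one monomial of degree at most $2r$, with a positive coefficient at most $2^{-r^{cr^{d-1}}}$, raises the value of the relaxation of order $r$ to at least $c$.*

*Proof :* Take the $e_l$ and $t_i$ to be independent variables. Let $u_{i_0}$ be the unknown $a_0=a(0)$, and add the constant $1$ to $\varphi_{i_0}$. The constraints are (7) and the objective is $f=f_0$. Identity (8) gains the term $u_{i_0}$ on its right-hand side. Since $f\in M_r$, we have $f_r\ge0$.

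Suppose that $f-\eta=\sum_j\sigma_jg_j$. The parts of the constraints that are linear in $(e,t)$ are all positive on a nonempty open set: take $y$ near $0$, $e$ near $(1,\dots,1)$ and $t$ large. Hence the parts of the terms $\sigma_jg_j$ of highest degree in $(e,t)$ cannot cancel. Each term thus has degree at most one in $(e,t)$, and all $\sigma_j$ lie in $\mathbb R[y]$.

Lemma 4.3 applies to the part of the identity that is linear in $(e,t)$. It gives $p_{i_0}^+=p_{i_0}^-$ and shows that the multiplier of $e_2$ is zero. The remaining part of the identity reads $-\eta=\sigma_0$. Hence $f_r=0$ and $[e_2;1]\notin V_r^{\min}$.

Constants belong to $\mathcal H$ for (F), so (11)–(13) remain valid. The proof of Theorem 4.4 (i) now gives the bound on $\mathrm{sd}(r)$.

For (ii), use the values of the unknowns that led to (14), with $\theta=\bar\theta$. Then $u_{i_0}=\bar\theta^2$, and we obtain $f+\varepsilon z^{2\nu}\mu_N^2e_2-\bar\theta^2\in M_r$. □

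## 5. Concluding remarks

For a fixed POP, the number of facial reduction steps for a feasible system (C) or (F) is either eventually constant or at least linear in the order. A single membership condition separates the two cases. In the first case, one run of FRA-CE on a graded module describes the reduction at all large orders. In the second, the number of steps can grow like any positive integer power of $r$.

Three questions remain open. First, Theorem 2.4 gives no explicit bound on the number of steps, and Theorem 3.2 controls the exponent of the error bound but not its constant. Second, in terms of the number of variables $n\ge3$, our results place the worst growth for exact hierarchies with a ball constraint and nonconstant objective between $r^{n-2}$ and $r^{n-1}$. Third, we have not treated the optimal sets of a hierarchy whose values $f_r$ keep increasing. There the polynomial $f-f_r$ changes with $r$, and Theorem 3.2 does not apply to it.
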